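# Understanding Deep ReLU Networks as Ensembles of Small Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-hidden-layer ReLU network of unit path norm can be approximated within $\varepsilon$ by $O(\varepsilon^{-2})$ neurons, whatever its width and input dimension. For $L$ hidden layers, the known bound deteriorates to $\varepsilon^{-2L}$. We show that this deterioration is unnecessary. We write a deep network as the mean of an ensemble of very small networks, and analyze the ensemble's uniform error by treating its members as the sample and the input as the hypothesis. At every fixed depth, $\tilde O(\varepsilon^{-2})$ weights suffice in mean square, which is optimal. On the Euclidean ball, $\tilde O(\varepsilon^{-4})$ neurons suffice uniformly over all inputs, in any dimension. We then remove the depth altogether: every network of unit path norm is approximated by one of depth $O(\log^3(1/\varepsilon))$ and size $\exp(O(\log^4(1/\varepsilon)))$.

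## 1 Introduction

The complexity of a neural network is often measured by a norm of its weights, such as the path norm (Neyshabur et al., 2015). With one hidden layer, a small norm also implies a small size. The network is an average of neurons, and sampling $m$ of them gives the Monte Carlo error $O(m^{-1/2})$ (Barron, 1993).

E & Wojtowytsch (2020) extended this theory to $L$ hidden layers. Their approximation theorem samples $m$ inputs for every sampled neuron, so error $\varepsilon$ costs about $\varepsilon^{-2L}$ neurons. The survey of E et al. (2020) points out that this is not the Monte Carlo rate. To our knowledge, the following question has remained open: *must the size needed to approximate a network of unit path norm have an exponent that grows with the depth?*

Our uniform bound on the Euclidean ball uses an idea from transferable adversarial attacks. Yao et al. (2025) regard the models of an ensemble as a sample and the input as the object fitted to that sample. This gives them a decomposition of the error that involves the ensemble's diversity, and a Rademacher complexity with signs on the models and a supremum over inputs. We apply this complexity, along with the standard bias-variance identity, to an ensemble that we construct inside a single network.

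The answer to the question is no. The table gives the resulting sizes, where $\tilde O$ hides factors $(\log(1/\varepsilon))^{O(L)}$.

| Error | Fixed depth $L$ | Arbitrary depth |
|---|---|---|
| Mean square, any distribution | $\tilde O(\varepsilon^{-2})$ | $e^{O(\log^4(1/\varepsilon))}$ |
| Uniform on the Euclidean ball | $\tilde O(\varepsilon^{-4})$ | $e^{O(\log^4(1/\varepsilon))}$ |
| Uniform on $[-1,1]^d$ | $\tilde O(d\,\varepsilon^{-2})$ | $d\,e^{O(\log^4(1/\varepsilon))}$ |

The first fixed-depth bound is optimal up to logarithms. So is the third, among networks of fixed depth with polynomially bounded weights.

## 2 Related Work

### 2.1 Approximation under Norm Constraints

The closest result is the $\varepsilon^{-2L}$ bound of E & Wojtowytsch (2020), which holds in mean square. Barron & Klusowski (2018) represent normalized weights as a Markov chain and sample paths from it; see also Theisen et al. (2019). They obtain the Monte Carlo exponent, but with a constant that the path norm does not control and that can grow with the width.

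Stronger norms give better guarantees. Chen (2024) obtains polynomial widths under a Hilbertian norm, and Golowich et al. (2018) reduce depth under Schatten norm constraints. Nakhleh & Nowak (2026) study deep variation spaces and their Rademacher complexity. For one hidden layer, uniform approximation through a supremum over inputs goes back to Barron (1992) and Yukich et al. (1995).

### 2.2 Nested Expectations and Flows

Our ensemble members are multilevel Monte Carlo estimators (Giles, 2008) with a random level (Rhee & Glynn, 2015). Syed & Wang (2023) apply such estimators recursively to nested expectations of fixed depth, and Hutzenthaler et al. (2020) turn multilevel schemes for PDEs into networks. The pointwise variance and cost calculation below belongs to this line of work. We add control of the path norm, which yields bounds over all inputs at once.

Our depth reduction views the network as a flow problem on a tree. Goldberg & Chen (2018) use a related connection for optimal stopping, where their expansion has nesting depth $O(1/\varepsilon)$. Our inner iteration is a multiplicative method in the spirit of parallel algorithms for positive linear programs (Luby & Nisan, 1993; Young, 2001). We analyze it in full.

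## 3 Key Definitions: Path Norm, Diversity, and Ensemble Complexity

Throughout, $\phi(t)=\max(t,0)$, $0<\varepsilon\le1/2$, and $C,c$ denote positive universal constants.

### 3.1 Networks of Bounded Path Norm

Networks read their input through a set $\mathcal D$ of *atoms*. We consider two settings.

- **Cube.** $\mathcal X=[-1,1]^d$ and $\mathcal D=\{\pm1,\pm x_1,\dots,\pm x_d\}$.
- **Ball.** $\mathcal X$ is the Euclidean unit ball of $\mathbb R^d$ and $\mathcal D=\{\pm1\}\cup\{\langle w,\cdot\rangle:\|w\|_2\le1\}$.

Each hidden unit applies $\phi$ to a linear combination of atoms and earlier units. The output is a linear combination of atoms and units. Skip connections are thus allowed. In the networks we construct, removing them multiplies the size by at most a constant times the depth.

**Definition 3.1.** The *size* of a network $F$ is its number of nonzero coefficients, which also bounds its number of neurons. Its *depth* is the largest number of units on a path. Its *path norm* $\|F\|$ is the sum, over paths from an atom to the output, of the product of the absolute coefficients.

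Let $\mathcal F_L$ be the set of functions computed with depth at most $L$ and path norm at most one. By homogeneity of $\phi$,

$$\mathcal F_0=\operatorname{conv}\mathcal D,\qquad \mathcal F_l=\operatorname{conv}\big(\mathcal D\cup\{\pm\phi(g):g\in\mathcal F_{l-1}\}\big).\tag{1}$$

These sets are symmetric and increase with $l$. We always have $|F(x)|\le\|F\|$. On the cube, $F$ is $\|F\|$-Lipschitz for the maximum norm. On the ball, the path norm of a bias-free layered network is at most the product of the Frobenius norms of its weight matrices.

### 3.2 Bias and Diversity

Let $F$ be a random network with finitely many possible values. Let $\bar F$ be the average of independent copies $F_1,\dots,F_N$. For a target $f$,

$$\mathbb E\big(\bar F(x)-f(x)\big)^2=\underbrace{\big(\mathbb EF(x)-f(x)\big)^2}_{\text{squared bias}}+\frac1N\underbrace{\operatorname{Var}F(x)}_{\text{diversity}}.\tag{2}$$

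This is the identity behind the vulnerability-diversity decomposition of Yao et al. An attacker wants both terms to be large. We want both to be small, using members of small size.

### 3.3 Ensemble Complexity

**Definition 3.2** (Yao et al., 2025). For independent uniform signs $\sigma_i$, the *ensemble Rademacher complexity* of $F_1,\dots,F_N$ is

$$\mathcal R_N=\mathbb E_\sigma\sup_{x\in\mathcal X}\frac1N\sum_{i=1}^N\sigma_iF_i(x).$$

It controls the error over all inputs simultaneously. The proof is in Appendix A.

**Lemma 3.3.** For any $x_0\in\mathcal X$,

$$\mathbb E\sup_x|\bar F(x)-\mathbb EF(x)|\le4\,\mathbb E\mathcal R_N+\sqrt{\mathbb EF(x_0)^2/N}.$$

## 4 Theoretically Reducing Network Size

### 4.1 Decomposition into Small Members

We first show that a network is nearly the mean of a very small random network. The proof is in Appendix B.1.

**Theorem 4.1 (Small members).** Let $K\ge1$ be an integer and $A=8(K+1)$. For every $f\in\mathcal F_l$ there is a finitely supported random network $F$ of depth at most $l$ such that, for all $x$,

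$$|\mathbb EF(x)-f(x)|\le\sqrt{2^{-K}A^l},\qquad \mathbb EF(x)^2\le A^l,$$

$$\mathbb E\operatorname{size}(F)\le A^l,\qquad\mathbb E\|F\|\le A^l,\qquad\mathbb E\|F\|^2\le2^KA^{2l}.$$

The bias decreases exponentially in $K$. At fixed depth, the diversity and the expected size increase only polynomially in $K$.

### 4.2 Upper Bound at Fixed Depth

Yao et al. bound $\mathcal R_N$ by a product of Frobenius norms and a factor that grows with depth. We need a version for members with very unequal path norms. The proof is in Appendix A.

**Lemma 4.2 (Ensemble complexity).** On the ball, networks of any depths satisfy

$$\mathcal R_N\le\frac1N\Big(\sum_{i=1}^N\|F_i\|^2\Big)^{1/2}.$$

We now state the first main result, proved in Appendix B.2.

**Theorem 4.3 (Depth does not affect the exponent).** Let $L\ge1$, $f\in\mathcal F_L$ and $\Lambda=C\big(\log(2/\varepsilon)+L\log(L+1)\big)$.

**(a)** For every distribution $P$ on $\mathcal X$, some network of depth at most $L$ and size at most $\Lambda^{2L}\varepsilon^{-2}$ is within $\varepsilon$ of $f$ in $L^2(P)$.

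**(b)** On the ball, some network of depth at most $L$ and size at most $\Lambda^{4L}\varepsilon^{-4}$ is uniformly within $\varepsilon$ of $f$.

**(c)** On the cube, some network of depth at most $L+1$ and size at most $\Lambda^{2L+1}d\,\varepsilon^{-2}$ is uniformly within $\varepsilon$ of $f$.

*Remark 1.* On the cube, size counts every scalar weight, including those of the first layer. Part (a) therefore gives error $\tilde O(W^{-1/2})$ with $W$ weights, for any width and dimension.

*Remark 2.* Unlike the approximant of E & Wojtowytsch, ours need not have unit path norm. In part (a), its path norm is at most $\Lambda^L$.

### 4.3 Upper Bound at Arbitrary Depth

The factor $\Lambda^{O(L)}$ is still large for very deep networks. The next theorem shows that only polylogarithmic depth is ever needed. The proof is in Appendix C.

**Theorem 4.4 (Depth reduction).** There are $D\le C\log^3(2/\varepsilon)$ and $1\le V\le\exp(C\log^4(2/\varepsilon))$ with the following property. For every $L$ and every $f\in\mathcal F_L$, some $g\in\mathcal F_D$ satisfies $\sup_x|f(x)-Vg(x)|\le\varepsilon/2$.

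Apply Theorem 4.3 to $g$ with accuracy $\varepsilon/(2V)$. Then $\Lambda=O(\log^4(2/\varepsilon))$, and both $\Lambda^{4D}$ and $(2V/\varepsilon)^4$ are at most $\exp(C\log^4(2/\varepsilon))$. This proves our second main result.

**Theorem 4.5 (Size independent of depth, width and dimension).** Every network of path norm at most one is approximated within $\varepsilon$ by a network of depth at most $C\log^3(2/\varepsilon)$ and size at most

$$\exp\big(C\log^4(2/\varepsilon)\big).$$

This holds in $L^2(P)$ for any $P$, and uniformly on the ball. It holds uniformly on the cube with an additional factor $d$ in the size.

### 4.4 The Analogy between Approximation and Transferability

Suppose that $\sup_x|F(x)-f(x)|\le\varepsilon$. A maximizer of $F$ over any perturbation set in $\mathcal X$ is then $2\varepsilon$-optimal for $f$. Uniform approximation thus guarantees that optimal attacks on $F$ transfer to $f$, which explains why the same complexity governs both problems. On the ball, Theorem 4.5 provides such a surrogate, with a number of neurons that depends only on the ratio of path norm to accuracy.

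## 5 Lower Bounds

The proofs are in Appendix D.

**Proposition 5.1.** Consider the cube, with $\varepsilon\le c$.

**(a)** For suitable $d$, $P$ and $f\in\mathcal F_0$, every network within $\varepsilon$ of $f$ in $L^2(P)$ has size at least $c\,\varepsilon^{-2}$.

**(b)** If $d\ge C\log(1/\varepsilon)$, every uniform $\varepsilon$-cover of $\mathcal F_2$ has log-cardinality at least $c\,d\,\varepsilon^{-2}/\log^4(1/\varepsilon)$.

*Remark.* Rounding the coefficients covers the networks of size $W$, depth $L'$ and coefficients at most $B$ by $\exp(O(WL'\log(WBd/\varepsilon)))$ functions. At fixed $L$, the coefficients in Theorem 4.3(c) are polynomial in $1/\varepsilon$. For $L\ge2$, that bound is therefore optimal up to logarithms among such networks.

## 6 Conclusion

Networks of bounded path norm admit the Monte Carlo approximation rate, up to logarithms, at every fixed depth. They also admit approximants of quasi-polynomial size regardless of depth. We leave two questions open: whether Theorem 4.5 holds with polynomial size, and whether the exponent $4$ in Theorem 4.3(b) can be lowered for $L\ge2$.

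## A Proofs for Ensemble Complexity

**Proof of Lemma 3.3.** Put $Z=\bar F-\mathbb EF$. Then

$$\sup|Z|\le\sup Z+\sup(-Z)+|Z(x_0)|.$$

The members are independent, so symmetrization bounds the expectation of each of the first two terms by $2\,\mathbb E\mathcal R_N$. Also, $\mathbb EZ(x_0)^2\le\mathbb EF(x_0)^2/N$. ∎

**Proof of Lemma 4.2.** We use the contraction lemma (Shalev-Shwartz & Ben-David, 2014, Lemma 26.9). For a bounded set $T\subset\mathbb R^N$ and 1-Lipschitz maps $\psi_i$, it states that

$$\mathbb E\sup_{t\in T}\sum_i\sigma_i\psi_i(t_i)\le\mathbb E\sup_{t\in T}\sum_i\sigma_it_i.$$

Let $c_i=\|F_i\|$, so that $F_i\in c_i\mathcal F_l$ for some $l$. The quantity $\mathcal R_N$ is convex in $F_i$. By (1), we can therefore replace $F_i$, without decreasing $\mathcal R_N$, by either $c_ia$ with $a\in\mathcal D$ or $\pm\phi(c_ig)$ with $g\in\mathcal F_{l-1}$.

In the second case, the sign is absorbed by $\sigma_i$. Contraction, with the identity in all other coordinates, then replaces $\phi(c_ig)$ by $c_ig$. Repeating these steps turns every member into $c_i$ times an atom.

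Constant atoms contribute a term that is independent of $x$ and has mean zero. The linear atoms contribute $\mathbb E\|\sum_i\sigma_ic_iw_i\|_2\le(\sum_ic_i^2)^{1/2}$. ∎

## B Proofs at Fixed Depth

### B.1 Proof of Theorem 4.1

We use induction on $l$. If $f$ is an atom, take $F=f$. All five bounds are preserved by mixing distributions and by changing sign. By (1), it remains to treat $f=\phi(g)$ with $g\in\mathcal F_{l-1}$.

Let $G_1,G_2,\dots$ be independent copies of the random network for $g$. Set

$$\bar G_k=2^{-k}\sum_{i\le2^k}G_i,\qquad\bar G_{-1}=0,\qquad\Delta_k=\phi(\bar G_k)-\phi(\bar G_{k-1}).$$

Independently of the $G_i$, let $F=2^{k+1}\Delta_k$ with probability $2^{-k-1}$, for $0\le k\le K$. With the remaining probability let $F=0$. This network has depth at most $l$.

*Bias.* Telescoping gives $\mathbb EF=\mathbb E\phi(\bar G_K)$. Pointwise,

$$|\mathbb EF-f|\le|\mathbb EG_1-g|+\sqrt{2^{-K}\operatorname{Var}G_1}\le2\sqrt{2^{-K}A^{l-1}}\le\sqrt{2^{-K}A^l}.$$

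*Second moment.* For $k\ge1$, the difference $\bar G_k-\bar G_{k-1}$ has mean zero and variance $2^{-k}\operatorname{Var}G_1$. Hence $\mathbb E\Delta_k^2\le2^{-k}A^{l-1}$, and this also holds for $k=0$. Therefore

$$\mathbb EF^2=\sum_{k=0}^K2^{k+1}\mathbb E\Delta_k^2\le2(K+1)A^{l-1}\le A^l.$$

*Size.* At level $k$, the size is at most $2+2\sum_{i\le2^k}\operatorname{size}(G_i)$. The expected size is thus at most $2+(K+1)A^{l-1}\le A^l$.

*Path norm.* Put $n_k=2^{-k}\sum_{i\le2^k}\|G_i\|$ and $n_{-1}=0$. At level $k$ we have $\|F\|\le2^{k+1}(n_k+n_{k-1})$. This gives $\mathbb E\|F\|\le2(K+1)A^{l-1}\le A^l$. By independence,

$$\mathbb En_k^2\le(\mathbb E\|G_1\|)^2+2^{-k}\mathbb E\|G_1\|^2\le2^{K-k+1}A^{2l-2}.$$

Thus $\mathbb E(n_k+n_{k-1})^2\le12\cdot2^{K-k}A^{2l-2}$, and

$$\mathbb E\|F\|^2\le24(K+1)2^KA^{2l-2}\le2^KA^{2l}.\qquad∎$$

### B.2 Proof of Theorem 4.3

Let $K$ be the least positive integer with $2^K\ge16A^L/\varepsilon^2$, where $A=8(K+1)$. Minimality gives $2^K\le32A^L/\varepsilon^2$. Since $A^L\le2^{K/2}$ once $K\ge CL\log(L+1)$, we also have

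$$A\le C\big(\log(2/\varepsilon)+L\log(L+1)\big).$$

Take $F$ from Theorem 4.1. Its bias is at most $\varepsilon/4$. By Markov's inequality, with probability at least $1/2$,

$$\sum_i\operatorname{size}(F_i)\le4NA^L\quad\text{and}\quad\frac1N\sum_i\|F_i\|\le4A^L.\tag{3}$$

In each part we obtain error at most $\varepsilon$ with probability greater than $1/2$. Some realization then has this error and also satisfies (3).

**(a)** Take $N=\lceil16A^L/\varepsilon^2\rceil$. Integrating (2) gives $\mathbb E\|\bar F-f\|_{L^2(P)}^2\le\varepsilon^2/8$, and Markov's inequality applies. The size is at most $CA^{2L}\varepsilon^{-2}$.

**(b)** Lemmas 3.3 and 4.2 give

$$\mathbb E\sup_x|\bar F-\mathbb EF|\le5\sqrt{\mathbb E\|F\|^2/N}\le5\sqrt{2^KA^{2L}/N}.$$

This is at most $\varepsilon/8$ for $N=\lceil CA^{3L}\varepsilon^{-4}\rceil$. Apply Markov's inequality and add the bias. The size is at most $CA^{4L}\varepsilon^{-4}$.

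**(c)** Let $\tau=4A^L/\varepsilon$, and clip each member:

$$F'=\phi(F+\tau)-\phi(F-\tau)-\tau.$$

This adds one layer and gives size at most $2\operatorname{size}(F)+5$. Since $|F'-F|\le F^2/\tau$, the bias of $F'$ is at most $\varepsilon/2$.

Put $Z=N^{-1}\sum_iF_i'-\mathbb EF'$. We have $|F'|\le\tau$ and $\operatorname{Var}F'(x)\le A^L$. Bernstein's inequality gives, for each $x$,

$$\Pr\big(|Z(x)|>\varepsilon/4\big)\le2\exp(-cN\varepsilon^2/A^L).$$

Take a grid in the cube with mesh $\varepsilon/(20A^L)$. It has at most $e^{CdK}$ points. For $N=\lceil CdKA^L/\varepsilon^2\rceil$, we have $|Z|\le\varepsilon/4$ on the whole grid with probability at least $3/4$.

Clipping does not increase Lipschitz constants, so under (3) the function $Z$ is $5A^L$-Lipschitz. Hence $|Z|\le\varepsilon/2$ everywhere. The size is at most $CdA^{2L+1}\varepsilon^{-2}$, and every coefficient has absolute value at most $2^{K+1}$. ∎

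## C Proof of Theorem 4.4

Put $\delta=\varepsilon/26$. We first shorten the network to depth $O(\delta^{-1}\log(1/\delta))$. We then express its output through maximum flows and compute those flows in polylogarithmic depth.

### C.1 Removing Most Nonlinearities

Write $\Pi_+(t)=\max(t,0)$, $\Pi_-(t)=\min(t,0)$ and $\Pi_0(t)=t$. Since $-\phi(g)=\Pi_-(-g)$, unrolling (1) represents $f$ by a finite rooted tree.

Each leaf $p$ has an atom as its value $Y_p$. Each internal node $v$ has a type $s_v\in\{+,-,0\}$ and a distribution $Q(\cdot\mid v)$ with full support on its children. Its value is

$$Y_v=\Pi_{s_v}\Big(\sum_wQ(w\mid v)Y_w\Big).\tag{4}$$

The root $o$ has type $0$ and value $f$, and all values lie in $[-1,1]$. Only the values depend on $x$. The distributions $Q$ define a random path from the root to a leaf.

**Lemma C.1.** Let $k=\lceil\delta^{-1}\log(1/\delta)\rceil$. At a uniform cost of $4\delta$, we may assume that every path from the root contains at most $2k+2$ nodes, and that leaves have values in $\mathcal D\cup\{0\}$.

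*Proof.* Work upward from the leaves, where we set $r_p=1$. At an internal node put $\bar r_v=\sum_wQ(w\mid v)r_w$. If $v$ has type $+$ and $\bar r_v>\delta$, mark $v$ and set $r_v=0$. Otherwise set $r_v=\bar r_v$.

Thus $\bar r_v$ is the probability that the path from $v$ meets no further mark. Each mark is the last with conditional probability greater than $\delta$. The path therefore meets more than $k$ marks with probability at most $(1-\delta)^k\le\delta$.

Change every unmarked node of type $+$ to type $0$, and call the new values $Y'$. We claim that

$$Y'_v\ge-r_v\qquad\text{and}\qquad Y_v-\delta\le Y'_v\le Y_v.$$

The first inequality holds at leaves and at marked nodes. It passes to the other nodes because $\Pi_0$ and $\Pi_-$ preserve a nonpositive lower bound. The inequality $Y'_v\le Y_v$ follows from monotonicity.

The remaining inequality passes through unchanged nodes because each $\Pi_s$ is monotone and 1-Lipschitz. At a changed node we have $r_v\le\delta$, so

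$$Y_v'\ge\max\Big(\sum_wQ(w\mid v)Y_w-\delta,\,-\delta\Big)=Y_v-\delta.$$

This proves the claim. Apply the symmetric procedure to type $-$, at a further cost of $\delta$.

Whenever a path first reaches its $(k+1)$-st remaining node of type $+$, or its $(k+1)$-st of type $-$, replace that node by a leaf of value zero. By the Lipschitz property in (4), the root changes by at most the probability of reaching a replaced node. This is at most $2\delta$. Finally, merge each internal node of type $0$, other than the root, into its parent. ∎

### C.2 The Output as a Difference of Maximum Flows

Add a new root with two children, each of probability $1/2$. One is $o$, and the other is a leaf of constant value $\zeta\in\{-1,1\}$. Assign type $0$ to all leaves.

Paths from the new root have at most $H=2k+3$ nodes. Let $\pi_v$ be the probability of visiting $v$, so that $\sum_v\pi_v\le H$.

Add a source and a sink, and attach the following arcs to each non-root node $v$.

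| Arc $e$ | Relative capacity $c_e$ |
|---|---|
| $v\to$ parent | $0$ if $s_v=-$, otherwise $1$ |
| parent $\to v$ | $0$ if $s_v=+$, otherwise $1$ |
| source $\to v$, for a leaf $v$ | $\phi(Y_v)$ |
| $v\to$ sink, for a leaf $v$ | $\phi(-Y_v)$ |

An arc attached to $v$ has weight $\pi_e=\pi_v$ and capacity $\pi_ec_e$. We have $\sum_e\pi_e\le4H$. Let $M_\zeta\in[0,1]$ be the maximum flow value.

**Lemma C.2.** $Y_o=2(M_{-1}-M_{1})$.

*Proof.* We compute minimum cuts. Write $S$ and $T$ for the source and sink sides. Let $\pi_vm_v(S)$ be the least cost of the cut arcs attached to the subtree of $v$, given that the parent of $v$ is in $S$. Define $m_v(T)$ likewise.

Let $a_v(S)$ and $a_v(T)$ be the corresponding relative costs when the side of $v$ itself is prescribed and its two parent arcs are omitted. At a leaf, $a_v(T)-a_v(S)=Y_v$. At an internal node, $a_v=\sum_wQ(w\mid v)m_w$. If $c^\uparrow,c^\downarrow$ are the relative capacities of the parent arcs, then

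$$m_v(T)=\min\{a_v(T),\,a_v(S)+c^\uparrow\},\qquad m_v(S)=\min\{a_v(S),\,a_v(T)+c^\downarrow\}.$$

Hence $m_v(T)-m_v(S)$ is the projection of $a_v(T)-a_v(S)$ onto $[-c^\downarrow,c^\uparrow]$. By induction and (4), it equals $Y_v$.

For $\zeta=1$, the new leaf has $m(S)=0$ and $m(T)=1$. Since $|Y_o|\le1$,

$$M_1=\tfrac12\min\{m_o(S),\,m_o(T)+1\}=\tfrac12m_o(S).$$

Symmetrically, $M_{-1}=\frac12m_o(T)$. ∎

### C.3 Finding a Constant Fraction of a Flow

Set

$$I=\lceil4\log(1/\delta)\rceil,\qquad\eta=\frac{\delta}{4HI},\qquad B=\frac{16}\eta.$$

In this subsection the arcs have arbitrary relative capacities $\rho_e\in[\eta,4]$, and $R$ denotes the maximum flow value.

A *route* is a triple $\gamma=(a,p,q)$, where $p$ and $q$ are leaves in the subtree of a node $a$. It goes from the source to $p$, up to $a$, down to $q$, and then to the sink. It uses each directed arc at most once. Give it weight $\mu_\gamma=\pi_p\pi_q/\pi_a$. Summing first over $p,q$ and then over $a$ gives

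$$\sum_\gamma\mu_\gamma\le H,\qquad\sum_{\gamma\ni e}\mu_\gamma\le H\pi_e.\tag{5}$$

Add to each route a formal private arc with $\pi_e=\mu_\gamma$ and $\rho_e=B$. A route now has at most $2H+1$ arcs, and $\sum_e\pi_e\rho_e\le2BH$. For intensities $u_\gamma\ge0$, define the value and the loads by

$$\operatorname{val}(u)=\sum_\gamma\mu_\gamma u_\gamma,\qquad\lambda_e(u)=\frac1{\pi_e\rho_e}\sum_{\gamma\ni e}\mu_\gamma u_\gamma.$$

Call $u$ *feasible* if all loads are at most one. The private arcs then ensure that $u_\gamma\le B$.

**Lemma C.3.** Some feasible $u^*$ has $\operatorname{val}(u^*)\ge R-\eta H$.

*Proof.* Decompose a maximum flow into simple source-to-sink paths. Consider the paths whose highest node is $a$. Let $t_a$ be their total flow, $\alpha_a(p)$ the part entering at $p$, and $\beta_a(q)$ the part leaving at $q$. Then $\alpha_a(p)\le4\pi_p$ and $\beta_a(q)\le4\pi_q$.

Discard these paths if $t_a<\eta\pi_a$. The total loss is at most $\eta H$. For every other $a$, replace them by flow $\alpha_a(p)\beta_a(q)/t_a$ along each route $(a,p,q)$.

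The use of upward and source arcs depends only on $\alpha_a$. The use of downward and sink arcs depends only on $\beta_a$. The replacement therefore changes no arc flow. Its intensities satisfy

$$u^*_\gamma=\frac{\alpha_a(p)\beta_a(q)\,\pi_a}{t_a\,\pi_p\pi_q}\le B.\qquad∎$$

Now put

$$b=\lceil\log_2(2BH/\eta)\rceil,\qquad J=\big\lceil4b\log\big(BH(2H+2)/\eta\big)\big\rceil.$$

Start from $u^0_\gamma=\eta/H$, which is feasible by (5), and iterate

$$\ell^j_\gamma=\sum_{e\in\gamma}\lambda_e(u^j)^b,\qquad u^{j+1}_\gamma=u^j_\gamma\,\big(\ell^j_\gamma+\tfrac14\big)^{-1/b}.\tag{6}$$

**Lemma C.4.** All iterates are feasible, and $\bar u=J^{-1}\sum_{j=1}^Ju^j$ has value at least $R/4-\eta H$.

*Proof.* Write $\lambda^j_e=\lambda_e(u^j)$ and $\theta_\gamma=(\ell_\gamma^j+1/4)^{-1/b}$. For $e\in\gamma$ we have $\theta_\gamma\le1/\lambda^j_e$. Hence $\lambda^{j+1}_e\le1$.

The ratio $\lambda_e^{j+1}/\lambda_e^j$ is the average of $\theta_\gamma$ over $\gamma\ni e$, with weights proportional to $\mu_\gamma u^j_\gamma$. By Jensen's inequality,

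$$\pi_e\rho_e(\lambda_e^{j+1})^{b+1}\le(\lambda_e^j)^b\sum_{\gamma\ni e}\mu_\gamma u_\gamma^j\theta_\gamma^{b+1}.$$

Sum over $e$ and use $\theta_\gamma^b\ell^j_\gamma\le1$ to obtain

$$\sum_e\pi_e\rho_e(\lambda_e^{j+1})^{b+1}\le\operatorname{val}(u^{j+1}).\tag{7}$$

For each route, $u^1_\gamma\ge\eta/(H(2H+2))$ and $u^{J+1}_\gamma\le B$. Therefore

$$\prod_{j=1}^J\big(\ell_\gamma^j+\tfrac14\big)=\big(u_\gamma^1/u_\gamma^{J+1}\big)^b\ge e^{-J/4}.$$

Since $e^{-1/4}>3/4$, the inequality of arithmetic and geometric means gives $J^{-1}\sum_{j=1}^J\ell_\gamma^j\ge1/2$.

Multiply this by $\mu_\gamma u^*_\gamma$ and sum over routes. Using feasibility of $u^*$, the inequality $\lambda^b\le2\lambda^{b+1}+2^{-b}$, and (7), we obtain

$$\tfrac12\operatorname{val}(u^*)\le\frac1J\sum_{j=1}^J\sum_e\pi_e\rho_e(\lambda_e^j)^b\le2\operatorname{val}(\bar u)+\eta.$$

Lemma C.3 completes the proof. ∎

### C.4 Repeated Augmentation

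Fix $\zeta$ and write $M=M_\zeta$. Start with zero flow and run $I$ phases. In phase $i$, raise the relative capacities to $c_e+i\eta$, apply Lemma C.4 to the residual capacities, and add the resulting flow.

Explicitly, the first phase uses $\rho_e=c_e+\eta$. After a phase, put $y_e=\pi_e^{-1}\sum_{\gamma\ni e}\mu_\gamma\bar u_\gamma$ and update each non-private arc by

$$\rho_e\leftarrow\rho_e-y_e+y_{\bar e}+\eta.$$

Here $\bar e$ is the opposite tree arc, and $y_{\bar e}=0$ for source and sink arcs.

Feasibility keeps $\rho_e\ge\eta$. In phase $i$, opposite tree arcs satisfy $\rho_e+\rho_{\bar e}=c_e+c_{\bar e}+2i\eta\le4$, while source and sink arcs have $\rho_e\le2$. Thus Lemma C.4 applies in every phase.

Let $v_i$ be the total flow value after phase $i$. Simple augmenting paths never enter the source or leave the sink, so the residual maximum flow in phase $i$ is at least $M-v_{i-1}$. Consequently,

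$$M-v_i\le\tfrac34(M-v_{i-1})+\eta H,$$

and $M-v_I\le(3/4)^I+4\eta H\le2\delta$.

Raising the capacities increases the cost of any cut by at most $4HI\eta=\delta$, so $v_I\le M+\delta$. Run the procedure for both values of $\zeta$ and substitute the results into Lemma C.2. With Lemma C.1, this gives a function $h$ satisfying

$$\sup_x|h(x)-f(x)|\le12\delta.\tag{8}$$

### C.5 Implementing the Procedure as a Network

For a function $z$ on $\mathcal X$, let $|z|_l$ be the infimum of all $t>0$ such that $z/t$ lies in the uniform closure of $\mathcal F_l$. This quantity is homogeneous and subadditive, and it does not increase with $l$. By (1), $|\phi(z)|_{l+1}\le|z|_l$.

Suppose that $z$ takes values in $[\alpha,\beta]\subset[-U,U]$, where $U\ge1$. Let $\psi$ be twice continuously differentiable on $[\alpha,\beta]$, with $|\psi|,|\psi'|,|\psi''|\le U$. Taylor's formula reads

$$\psi(z)=\psi(\alpha)+\psi'(\alpha)(z-\alpha)+\int_\alpha^\beta\psi''(t)\,\phi(z-t)\,dt.$$

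The Riemann sums of the integral converge uniformly in $x$. Hence

$$|\psi(z)|_{l+1}\le CU^3(1+|z|_l).\tag{9}$$

Products reduce to this case through $4zz'=(z+z')^2-(z-z')^2$.

The tree and the weights $\pi,\mu$ do not depend on $x$, and every initial capacity satisfies $|c_e|_1\le1$. Starting from these capacities, the procedure computes $h$ in $O(IJ)=O(\log^3(1/\delta))$ parallel stages. Each operation is one of the following:

- an affine combination whose absolute coefficients sum to at most $\delta^{-C}$, by (5);
- a product of two quantities bounded by $\delta^{-C}$;
- the map $t\mapsto1/t$ on $[\eta,B]$;
- the map $t\mapsto t^b$ on $[0,1]$;
- the map $t\mapsto(t+1/4)^{-1/b}$ on $[0,2H+1]$.

By (9), each stage adds at most one layer and multiplies the largest value of $1+|z|_l$ by at most $\delta^{-C}$. The number of operations within a stage plays no role.

Thus $|h|_D<V$ for some $D\le C\log^3(1/\delta)$ and $1\le V\le\exp(C\log^4(1/\delta))$ that depend only on $\delta$. Choose $g\in\mathcal F_D$ with $\sup|h-Vg|\le\delta$. By (8), $\sup|f-Vg|\le13\delta=\varepsilon/2$. ∎

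## D Proof of Proposition 5.1

**(a)** Let $d=\lfloor1/(4\varepsilon^2)\rfloor$, let $P$ be uniform on $\{\pm1\}^d$, and let $f(x)=d^{-1}\sum_ix_i$. A network of size at most $d/2$ ignores at least $d/2$ coordinates. Its mean squared error is therefore at least $1/(2d)>\varepsilon^2$.

**(b)** On $\{\pm1\}^m$, the parity of a set $S$ is a piecewise linear function of $m^{-1}\sum_{i\in S}z_i$, with at most $m+1$ breakpoints and slopes of magnitude at most $m$. It can thus be computed with one hidden layer and path norm at most $C_0m^2$.

By Parseval's identity and Cauchy–Schwarz, the absolute Fourier coefficients of a Boolean function sum to at most $2^{m/2}$. Hence every Boolean function, multiplied by $\kappa=(C_0m^22^{m/2})^{-1}$, is the restriction of a member of $\mathcal F_1$.

Take the largest $m$ with $\kappa>16\varepsilon$. Then $2^m\ge c\,\varepsilon^{-2}/\log^4(1/\varepsilon)$ and $m\le d/2$. Write $x=(z,y)$, where $y$ has $d'=d-m$ coordinates.

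For a sign matrix $s\in\{\pm1\}^{2^m\times d'}$, choose $g_i\in\mathcal F_1$ with $g_i(z)=\kappa s_{z,i}$ at Boolean points, and put

$$f_s(z,y)=\frac1{d'}\sum_{i=1}^{d'}\phi\Big(\frac{g_i(z)+\kappa y_i}2\Big)\in\mathcal F_2.$$

At Boolean inputs, $f_s(z,y)=(\kappa/d')\,|\{i:s_{z,i}=y_i=1\}|$.

The Gilbert–Varshamov bound provides $\exp(c\,2^md')$ sign matrices, any two of which differ in at least a quarter of their entries. Take two of them, $s$ and $s'$. After possibly exchanging them, some row $z$ has at least $d'/8$ indices with $s_{z,i}=1$ and $s'_{z,i}=-1$. Set $y_i=1$ at those indices and $y_i=-1$ elsewhere. Then

$$f_s(z,y)-f_{s'}(z,y)\ge\kappa/8>2\varepsilon.$$

No function is uniformly within $\varepsilon$ of both, so a cover needs a separate element for each matrix. ∎
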